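\documentclass[10pt,reqno]{amsart}
\usepackage[top=1in,bottom=1.2in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sq}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\be}{\mathbf{e}}

\title[A high-frequency FMM with complex coordinates]{A Stable High-Frequency Fast Multipole Method with Complex Coordinates}
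\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Complex scaling allows boundary integral equations on unbounded interfaces to be truncated, but it leads to kernel sums over points of $\C^d$. The existing fast multipole method for these sums becomes slow and unstable at high frequency. We prove that they can be evaluated stably at every frequency, at the cost of Rokhlin's method for real coordinates up to logarithmic factors. We assume that the deformation is known and that the complex distance satisfies $\Im\rho(z)\ge0$ and $\Re\rho(z)\ge|z|/L$ on its chords. This includes all monotone Lipschitz Cartesian scalings, and our constants depend only on $d$ and $L$. For wavenumber $\kappa$, diameter $D$ and tolerance $\epsilon$ relative to the undamped kernel, the translations for a box of width $w\ge1/\kappa$ cost $(\kappa w)^{d-1}$ times a power of $\log(\epsilon^{-1}\log(3+\kappa D))$, for any distribution of points. The method uses only point values of the kernel. We also show that diagonal forms do not extend stably. Between two parallel copies of a line deformed by a fixed non-affine monotone profile, every accurate plane-wave expansion of the Helmholtz kernel suffers cancellation of size at least $e^{c\sqrt\kappa}$, and at least $e^{c\kappa}$ where an undeformed segment meets the absorbing layer.
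\end{abstract}

\maketitle

\section{Introduction}

Boundary integral equations reduce a scattering problem to a dense linear system posed on the boundary. Such systems are usually solved iteratively, with the matrix applied by a fast multipole method (FMM) \cite{GR}. When the boundary is an infinite interface, the densities decay too slowly for direct truncation. \emph{Complex scaling} \cite{BFP,EGHJR,LLQ} removes this difficulty by moving the interface into $\C^d$, where outgoing waves decay exponentially. The quadrature nodes then have complex coordinates, and the classical FMM no longer applies.

Goodwill, Greengard, Hoskins, Rachh and Wang \cite{GGHRW} constructed an FMM for such points by continuing the classical addition theorems, for Cartesian scalings with Lipschitz constant less than one. Their method is designed for low and moderate frequencies. At wavenumber $\kappa$, a box of width $w$ needs an expansion of degree $P\gtrsim\kappa w$, and a translation costs $\cO(P^d)$. For an interface sampled with $N$ points at a fixed number per wavelength, the total is of order $N^2$ in two dimensions and $N^{3/2}$ in three. They also observe catastrophic cancellation, which begins at 25 to 50 wavelengths in three dimensions. Their first open problem is to extend Rokhlin's diagonal forms \cite{R90,R93} and so reduce the translation cost to $\cO(P^{d-1}\log P)$. They suggest that this may also cure the cancellation, and they raise the question of guarantees for kernel-independent methods.

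In this paper, we obtain a translation cost of this order by a different route, and we show that the suggested route is obstructed. There are two main results. Theorem~\ref{thm:main} gives a kernel-independent, backward stable algorithm whose translations cost $P^{d-1}$ times a power of $\log(\epsilon^{-1}\log(3+\kappa D))$, where $\epsilon$ is the tolerance and $D$ is the diameter. It holds in every dimension, for arbitrary point sets on a known deformation that does not amplify waves and stays uniformly away from the branch cut of the distance function. For a fixed interface and fixed accuracy, the cost is $N\log N$ up to a power of $\log\log N$. Theorem~\ref{thm:nogo} shows that, between two parallel copies of a line deformed by a non-affine monotone profile, every accurate plane-wave expansion has terms that grow faster than any power of $\kappa$. This holds for all directions and weights, real or complex.

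The algorithm groups points into \emph{tubes} of length $w$ and width $\sqrt{w/\kappa}$ around complex lines. On a pair of aligned tubes, the kernel is a plane wave times a slowly varying holomorphic function. Two difficulties are specific to complex coordinates. First, complex lines have twice as many real parameters as real lines, so a direct count gives $P^{2(d-1)}$ tubes per box. We prove that a chord along which the wave is not damped stays close to the deformed space (Lemma~\ref{lem:chord}), and this leaves about $P^{d-1}$ tubes. Second, the interaction must be divided among complex directions, where no holomorphic window function is localized. We replace windows by an exact, integer-valued partition of unity made from winding numbers (Lemma~\ref{lem:winding}).

Several other ingredients come from work on real coordinates. Factoring out a plane wave under a parabolic scaling is the basis of the directional methods of Brandt \cite{Brandt} and of Engquist and Ying \cite{EY}. Butterfly algorithms \cite{CDY,MB} and the method of \cite{BB} rest on related factorizations. Our treatment of repeated re-expansion follows the strategy of B\"orm and Melenk \cite{BM}, and damped blocks are discarded in \cite{BLS} for complex wavenumbers. Tubes of this shape are familiar from wave packet decompositions \cite{CF}, and our recursive rounding resembles the digital lines of the discrete Radon transform \cite{Brady}. Backward stability of a two-dimensional wideband FMM is studied in \cite{MOX}. To our knowledge, none of these works treats complex coordinates.

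\section{Background}

\subsection{Complex scaling and geometric assumptions}
Let $d\ge2$. For $z\in\C^d$, we write $z\cdot z=\sum_jz_j^2$, and we denote the Hermitian and maximum norms by $|z|$ and $|z|_\infty$. The complex distance $\rho(z)=\sqrt{z\cdot z}$ is defined with the principal branch on
\[
\Omega=\{z\in\C^d: z\cdot z\notin(-\infty,0]\}.
\]
A complex scaling is a map $\psi:\R^d\to\R^d$, and the deformed space is $V_\psi=\{a+i\psi(a):a\in\R^d\}$.

\begin{assumption}\label{ass}
There is a constant $L$ such that the difference $z$ of any two distinct points of $V_\psi$ lies in $\Omega$ and satisfies
\[
\Im\rho(z)\ge0,\qquad \Re\rho(z)\ge|z|/L .
\]
\end{assumption}

The first inequality is necessary for $e^{i\kappa\rho}$ to remain bounded as $\kappa\to\infty$. The second keeps $z$ away from the branch cut. For $z=a+ib$ we have $2(\Re\rho)^2=|z\cdot z|+\Re(z\cdot z)\le2|a|^2$ and $a\cdot b=\Re\rho\,\Im\rho$. Assumption~\ref{ass} therefore implies
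\begin{equation}\label{eq:mono}
|z|\le L|a|,\qquad 0\le a\cdot b\le|a|\,\Im\rho(z).
\end{equation}
In particular $L\ge1$, and $\psi$ is monotone and $L$-Lipschitz. Until Section~\ref{sec:cancel}, the letter $C$ and all implied constants depend only on $d$ and $L$, unless we say otherwise.

\begin{remark}
Suppose that all differences satisfy $|b|^2\le\Lambda\,a\cdot b$ for some $\Lambda>0$. Then $\Im(z\cdot z)\ge0$ and
\[
|z|^2\le\Re(z\cdot z)+\Lambda\Im(z\cdot z)\le(1+2\Lambda)|z|\,\Re\rho(z),
\]
so Assumption~\ref{ass} holds with $L=1+2\Lambda$. This covers every Cartesian scaling $\psi(a)=(\psi_1(a_1),\dots,\psi_d(a_d))$ with nondecreasing $\Lambda$-Lipschitz components. By the Baillon--Haddad theorem \cite{BH}, it also covers every $\Lambda$-Lipschitz gradient of a convex function, such as the usual radial scalings. Finally, since $(\Re\rho)^2\ge|a|^2-|b|^2$, the assumption holds for every monotone map with Lipschitz constant less than one.
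\end{remark}

\subsection{Kernels}
Let $\cK=\{z\in\Omega:\Re\rho(z)\ge|z|/L\}$ and $\eta=1/(6L^2)$. For $z\in\cK$ and real $t$, we have $|z\cdot z+t^2|=|\rho+it||\rho-it|\ge|z|^2/L^2$. A perturbation of $z$ of length at most $\eta|z|$ changes $z\cdot z$ by at most $|z|^2/(2L^2)$. Hence
\begin{equation}\label{eq:ball}
z+\zeta\in\Omega\quad\text{and}\quad\frac{|z|}{2L}\le|\rho(z+\zeta)|\le2|z|\qquad\text{for }z\in\cK,\ |\zeta|\le\eta|z| .
\end{equation}
We consider kernels of the form
\begin{equation}\label{eq:kernel}
G(z)=e^{i\kappa\rho(z)}\cA(z),\qquad \kappa>0,\quad \cA\text{ holomorphic on }\Omega,
\end{equation}
and we measure errors against the local size of the amplitude,
\[
M(z)=\sup_{|\zeta|\le\eta|z|}|\cA(z+\zeta)| .
\]
This class contains the Helmholtz Green's functions $\frac i4H_0^{(1)}(\kappa\rho)$ and $e^{i\kappa\rho}/(4\pi\rho)$, together with all their derivatives. For these two Green's functions, \eqref{eq:ball} and the standard bounds on $H_0^{(1)}$ show that $M(z)$ is at most $C$ times the modulus of the real Green's function at distance $|z|$.

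Given distinct points $x_1,\dots,x_N\in V_\psi$, with $N\ge2$, and densities $\sigma_k\in\C$, we wish to compute
\begin{equation}\label{eq:sum}
u_j=\sum_{k\ne j}G(x_j-x_k)\sigma_k,\qquad j=1,\dots,N.
\end{equation}
Separate targets can be included as points with zero density. We denote by $D$ and $D_0$ the largest and smallest distances between the real parts of two of the points.

\subsection{The classical high-frequency FMM and the main result}
For real points, the high-frequency FMM \cite{wideband,R90,R93} represents the field of a box of width $w\ge1/\kappa$ by about $(\kappa w)^{d-1}$ plane waves. Let $n_\ell$ be the number of cubes of the grid of spacing $4^\ell/\kappa$ that contain the real part of a point, and set
\begin{equation}\label{eq:W}
W=\sum_{\ell\ge0,\ 4^\ell\le\kappa D}n_\ell\,4^{\ell(d-1)} .
\end{equation}
Then $N+W$ is comparable to the number of coefficients that the classical method would store for the real parts alone, at fixed accuracy. We show that the same quantity controls the cost in complex coordinates.

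\begin{theorem}\label{thm:main}
Let $\psi$ satisfy Assumption~\ref{ass}, let $G$ have the form \eqref{eq:kernel}, and let $0<\epsilon<1/2$. There is a constant $C=C(d,L)$ such that, with
\[
p=\big\lceil C\log\big(\epsilon^{-1}\log(3+\kappa D)\big)\big\rceil,
\]
the algorithm of Section~\ref{sec:full} has the following properties.
\begin{enumerate}
\item[(a)] It returns $\hat u_j=\sum_{k\ne j}\hat G_{jk}\sigma_k$, where
\begin{equation}\label{eq:error}
|\hat G_{jk}-G(x_j-x_k)|\le\epsilon\,M(x_j-x_k)\qquad\text{for all }j\ne k.
\end{equation}
\item[(b)] The translations for a box of width $w\ge1/\kappa$ cost $\cO(p^{3d-1}(\kappa w)^{d-1})$ operations, and the total cost is $\cO(p^{2d}N+p^{3d-1}W)$. The precomputation costs the same up to a logarithmic factor, if $\psi$, $G$, elementary functions and rounding to an integer have unit cost.
\item[(c)] Suppose that the precomputed matrices are rounded to working precision and applied with pairwise summation, in the standard model of floating-point arithmetic without underflow or overflow. If the unit roundoff satisfies
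\[
\mathrm u\le\frac{\epsilon}{C\log^2(2+p+\kappa D+D/D_0)},
\]
then (a) holds for the computed values, with $\hat G$ now depending on $\sigma$.
\end{enumerate}
\end{theorem}

We always have $W=\cO((\kappa D)^d)$, so $W=\cO(N)$ for a volume sampled at a fixed number of points per wavelength. If the real parts lie on a fixed compact Lipschitz hypersurface and $N\gtrsim\kappa^{d-1}$, then $W\lesssim N\log N$, with a constant depending on the hypersurface and the sampling. The exponent $d-1$ in (b) is the natural one: for $d=3$, the numerical rank of the interaction between two boxes grows essentially like $(\kappa w)^2$ already in real coordinates \cite{EZ}.

The precomputation evaluates $\psi$ at auxiliary points. For a Cartesian scaling, a suitable $\psi$ can be recovered from the points by piecewise linear interpolation in each coordinate.

In Sections~\ref{sec:prelim}--\ref{sec:algorithm}, we rescale so that $\kappa=1$, and we write $n=d-1$.

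\section{Analytic preliminaries}\label{sec:prelim}

\subsection{Weakly damped chords}
In general, the segment joining two points of $V_\psi$ leaves $V_\psi$ by a distance comparable to its length. The next lemma shows that it cannot do so unless the kernel is strongly damped along it. The proof is a quantitative form of Minty's device of testing monotonicity at a perturbed point \cite{Minty}.

\begin{lemma}\label{lem:chord}
Let $x,y\in V_\psi$ with $x-y=a+ib$, and let $0\le t\le1$. Then
\[
|\psi(\Re y+ta)-\Im y-tb|^2\le4L\,t(1-t)\,a\cdot b .
\]
\end{lemma}

\begin{proof}
After a translation, we may take $y=0$. For any $v\in\R^d$, monotonicity gives
\[
(ta+v)\cdot\psi(ta+v)\ge0,\qquad \big(v-(1-t)a\big)\cdot\big(\psi(ta+v)-b\big)\ge0 .
\]
Adding these inequalities with weights $1-t$ and $t$, we obtain
\[
v\cdot\big(\psi(ta+v)-tb\big)+t(1-t)\,a\cdot b\ge0 .
\]
Let $g=\psi(ta)-tb$ and choose $v=-g/(2L)$. The first term is then at most $v\cdot g+L|v|^2=-|g|^2/(4L)$.
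\end{proof}

\subsection{Complex slopes}\label{sec:slopes}
Fix a unit vector $\nu\in\cK$, complete it to a Hermitian orthonormal basis $\nu,\nu_1,\dots,\nu_n$, and set $r=\eta/(3d)$. We define coordinates $z^\parallel\in\C$ and $z^\perp\in\C^n$, and the \emph{slope} $\tau(z)$, by
\[
z=z^\parallel\nu+r\sum_{j=1}^nz_j^\perp\nu_j,\qquad \tau(z)=z^\perp/z^\parallel .
\]
By \eqref{eq:ball}, the function $\varphi(s)=\rho(\nu+r\sum_js_j\nu_j)$ is holomorphic and bounded by $2$ for $|s|_\infty\le3$. Its first and second derivatives are therefore bounded by $C$ for $|s|_\infty\le2$. For such $s$, we define the linear maps
\[
\pi_sz=z^\perp-sz^\parallel,\qquad \omega_s(z)=\varphi(s)z^\parallel+\nabla\varphi(s)\cdot\pi_sz .
\]
The \emph{offset} $\pi_s$ is constant on complex lines of slope $s$, and $e^{i\omega_s}$ is the plane wave that travels along them. We have $|z^\parallel|\le|z|$, $|\pi_sz|\le C|z|$ and $|z|\le C(|\pi_sz|+|z^\parallel|)$. Let
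\[
\cC_\nu=\big\{z\ne0:\big|z/|z|-\nu\big|\le r/4\big\}.
\]

\begin{lemma}\label{lem:phase}
Let $|s|_\infty,|t|_\infty\le2$. If $z\in\cC_\nu$, then $|z^\parallel|\ge|z|/2$, $|\tau(z)|\le1/2$, and
\begin{equation}\label{eq:phase}
|\rho(z)-\omega_s(z)|\le C|\pi_sz|^2/|z| .
\end{equation}
For every $\zeta\in\C^d$,
\begin{equation}\label{eq:omega}
|\omega_t(\zeta)-\omega_s(\zeta)|\le C\big(|t-s|\,|\pi_s\zeta|+|t-s|^2|\zeta^\parallel|\big).
\end{equation}
\end{lemma}

\begin{proof}
On $\cC_\nu$ we have $|z^\parallel|\ge(1-r/4)|z|$ and $|z^\perp|\le|z|/4$, which gives the first two bounds. The functions $\rho(z)$ and $z^\parallel\varphi(\tau(z))$ are continuous and nonzero on the connected set $\cC_\nu$, have the same square, and agree at $\nu$. They are therefore equal, and
\[
\rho(z)-\omega_s(z)=z^\parallel\big[\varphi(\tau)-\varphi(s)-\nabla\varphi(s)\cdot(\tau-s)\big].
\]
Since $\tau-s=\pi_sz/z^\parallel$, Taylor's theorem gives \eqref{eq:phase}. In the same way, \eqref{eq:omega} follows from
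\[
\omega_t(\zeta)-\omega_s(\zeta)=\big(\nabla\varphi(t)-\nabla\varphi(s)\big)\cdot\pi_s\zeta+\zeta^\parallel\big[\varphi(t)-\varphi(s)-\nabla\varphi(t)\cdot(t-s)\big].\qedhere
\]
\end{proof}

At level $\ell\ge0$, we use the two lengths
\[
w=w_\ell=4^\ell,\qquad h=h_\ell=2^\ell .
\]
We divide the square $\Sq=\{s\in\C:|\Re s|,|\Im s|\le1\}$ into closed squares of side $2/h$. A \emph{cell} of level $\ell$ is a product $Q=Q_1\times\dots\times Q_n$ of such squares. There are $h^{2n}$ cells of level $\ell$, and each splits into $4^n$ cells of level $\ell+1$. For a cell $Q$ with center $s$, we set
\[
E_Q\zeta=\Big(\frac{\pi_s\zeta}{2\lambda h},\frac{\zeta^\parallel}{\lambda w}\Big)\in\C^d,\qquad \|\zeta\|_Q=|E_Q\zeta|_\infty,\qquad\lambda=32L\sqrt d .
\]
There is a constant $C_0=C_0(d,L)$ such that $\|\zeta\|_Q\le9$ implies $|\zeta|\le C_0w$.

\begin{lemma}\label{lem:nest}
Let $Q\subset Q'$ be cells of levels $\ell>k$, with centers $s$ and $s'$. Then
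\[
\|\zeta\|_Q\le\tfrac34\|\zeta\|_{Q'},\qquad|\omega_s(\zeta)-\omega_{s'}(\zeta)|\le C\|\zeta\|_{Q'} .
\]
\end{lemma}

\begin{proof}
For the first bound, it suffices to take $k=\ell-1$ and $\|\zeta\|_{Q'}=1$. Then $|s-s'|_\infty=\sqrt2/h$ and $|\zeta^\parallel|\le\lambda w/4$, so
\[
|\pi_s\zeta|_\infty\le\lambda h+\frac{\sqrt2}{h}\cdot\frac{\lambda w}4\le\frac34\cdot2\lambda h .
\]
The second bound follows from \eqref{eq:omega}, since $|s-s'|_\infty\le\sqrt2/h_k$ for every $\ell>k$.
\end{proof}

\subsection{Power series}
For $f(\xi)=\sum_\alpha f_\alpha\xi^\alpha$ with $\xi\in\C^d$, we use the submultiplicative norms $\|f\|_\theta=\sum_\alpha|f_\alpha|\theta^{|\alpha|}$. Let $\Pi f$ consist of the terms with $\alpha\in\{0,\dots,p-1\}^d$. Let $\cI f$ be the polynomial with the same index set that interpolates $f$ on the grid $\{2e^{2\pi ik/p}:0\le k<p\}^d$.

\begin{lemma}\label{lem:series}
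\begin{enumerate}
\item[(i)] If $|\xi^0_j|+\theta\sum_k|K_{jk}|\le1$ for all $j$, then $\|f(\xi^0+K\,\cdot\,)\|_\theta\le\|f\|_1$.
\item[(ii)] If $\theta\ge1$, then $\|f-\Pi f\|_1\le\theta^{-p}\|f\|_\theta$.
\item[(iii)] If $f$ is holomorphic and $|f|\le1$ for $|\xi|_\infty\le8$, then $\|\cI f\|_2\le2^d$ and $\|f-\cI f\|_2\le2^{d+1-p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from submultiplicativity. In (ii), each discarded term has $|\alpha|\ge p$. For (iii), Cauchy's estimates give $\|f\|_4\le2^d$. The operator $\cI$ replaces each factor $\xi_j^p$ of a monomial by $2^p$, which preserves its norm $\|\cdot\|_2$. Thus $\|\cI f\|_2\le\|f\|_2$, and $\|f-\cI f\|_2\le2\|f-\Pi f\|_2\le2^{1-p}\|f\|_4$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $R_1,\dots,R_m$ be operators between normed spaces, and suppose that every product $R_jR_{j+1}\cdots R_k$ has norm at most $\Gamma$, where $\Gamma\ge1$. If $\|\hat R_k-R_k\|\le\varepsilon$ for all $k$ and $m\Gamma\varepsilon\le1$, then
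\[
\|\hat R_1\cdots\hat R_m-R_1\cdots R_m\|\le2m\Gamma^2\varepsilon .
\]
\end{lemma}

\begin{proof}
Expand the product in the differences $\hat R_k-R_k$. A term with $j$ differences has norm at most $\Gamma^{j+1}\varepsilon^j$. The terms with $j\ge1$ sum to at most $\Gamma((1+\Gamma\varepsilon)^m-1)$.
\end{proof}

\section{Complex tubes}\label{sec:tubes}

\subsection{Hierarchical tree structure}
As in \cite{GGHRW}, the tree is built on the real parts. A \emph{box} of level $\ell$ is the set, assumed nonempty, of all points $x_j$ whose real parts lie in a cube $w(k+[0,1)^d)$ with $k\in\Z^d$. Levels are numbered upward from the finest, and we use those with $w\le D$. By \eqref{eq:mono}, a box has diameter at most $L\sqrt d\,w$.

Let $q\ge3\sqrt d$ be an integer. Two boxes of the same level are \emph{neighbors} if their indices satisfy $|k-k'|_\infty\le q$. An ordered pair of boxes $(A,B)$ is \emph{interacting} if $A$ and $B$ are not neighbors but their parents are. Each pair of distinct points $(x,y)$ lies either in a pair of neighbors of level $0$, or in $A\times B$ for exactly one interacting pair. In the second case $|\Re(x-y)|\ge qw$, and so $w\le D$.

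Fix a finite set $\mathcal D$ of unit vectors in $\cK$ such that every unit vector in $\cK$ is within $r/8$ of one of them. For each interacting pair, we pick one difference $z\in A-B$ and assign to the pair a vector $\nu\in\mathcal D$ within $r/8$ of $z/|z|$. We now fix $q=q(d,L)$ so large that
\begin{equation}\label{eq:sep}
z+\zeta\in\cC_\nu,\qquad|\zeta|\le\eta|z|,\qquad 40w\le|z+\zeta|\le Cw
\qquad\text{for all }z\in A-B,\ |\zeta|\le C_0w .
\end{equation}
This is possible because $A-B$ has diameter at most $2L\sqrt d\,w$ and its elements have length at least $qw$. The construction below is carried out separately for each of the $\cO(1)$ vectors $\nu$, with the interacting pairs assigned to it. We suppress $\nu$ from the notation.

\subsection{Tubes}
We group points according to rounded values of their offsets. The rounding is recursive, so that the groups are nested. For a point $x$ and $1\le j\le n$, let
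\[
v_{-1,j}(s;x)=x_j^\perp-sx^\parallel,\qquad s\in\Sq .
\]
For $\ell\ge0$, we evaluate $v_{\ell-1,j}(\,\cdot\,;x)$ at the vertices of the squares of level $\ell$ and round the values to the nearest points of $h\Z[i]$, with a fixed rule for ties. We define $v_{\ell,j}(\,\cdot\,;x)$ to be the continuous function that takes these rounded values and is bilinear in $(\Re s,\Im s)$ on each square. For $s\in\Sq^n$, we write $v_\ell(s;x)=(v_{\ell,j}(s_j;x))_{j=1}^n$. Bilinear interpolation reproduces $v_{-1,j}$ and forms convex combinations, so
\begin{equation}\label{eq:round}
|v_\ell(s;x)-\pi_sx|_\infty\le h_0+\dots+h_\ell\le2h,\qquad s\in\Sq^n .
\end{equation}

\begin{definition}
Let $B$ be a box and $Q$ a cell, both of level $\ell$. The \emph{signature} of $x\in B$ is the restriction of $v_\ell(\,\cdot\,;x)$ to $Q$. It is specified by $4n$ Gaussian integers. A \emph{tube} of $(B,Q)$ is a nonempty set consisting of all points of $B$ with a given signature. We write $T_Q(x)$ for the tube that contains $x$. For a tube $T$, we write $v_T$ for the value of its signature at the center of $Q$, which lies in $\frac h4\Z[i]^n$.
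\end{definition}

Tubes with different cells are regarded as different, even if they contain the same points. Suppose that $Q\subset Q'$ and $B'\subset B$, where $Q'$ and $B'$ have level $\ell-1$. The signature of a point on $Q$ is a function of its signature on $Q'$. Each tube $T'$ of $(B',Q')$ is therefore contained in exactly one tube $T$ of $(B,Q)$. We call $T'$ a \emph{child} of $T$, and $T$ a \emph{parent} of $T'$. A tube has at most $4^n$ parents. By \eqref{eq:round} and the choice of $\lambda$,
\begin{equation}\label{eq:small}
\|x-x'\|_Q\le\tfrac1{16}\qquad\text{whenever $x$ and $x'$ lie in the same tube of }(B,Q).
\end{equation}

\begin{lemma}\label{lem:few}
Let $s$ be the center of $Q$ and let $v\in\C^n$. At most $C$ tubes of $(B,Q)$ contain a point $x$ with $|\pi_sx-v|_\infty\le2h$.
\end{lemma}

\begin{proof}
Fix $x_0\in B$. For such a point $x$ and a corner $t$ of $Q$,
\[
\pi_tx=\pi_sx-(t-s)x^\parallel=v-(t-s)x_0^\parallel+\cO(h),
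\]
because $|t-s|\,|x^\parallel-x_0^\parallel|\le Cw/h=Ch$. By \eqref{eq:round}, each of the $4n$ Gaussian integers in the signature has at most $C$ possible values.
\end{proof}

\subsection{List generation}
Each pair of points lies in one pair of tubes for every cell, but it must be counted exactly once. We would like to keep the cell that contains $\tau(x-y)$. This rule cannot be used, since it is not constant on pairs of tubes. However, $\tau(x-y)$ is the only zero of $s\mapsto\pi_s(x-y)$, and the signed number of zeros is not changed by rounding.

Let $\gamma=(\sqrt2+i\sqrt3)/4$. Then $|\gamma|<1$, and $\gamma$ lies on no line through two Gaussian integers. Let $(A,B)$ be an interacting pair of level $\ell$. For $x\in A$ and $y\in B$, set
\[
g_j(s)=v_{\ell,j}(s;x)-v_{\ell,j}(s;y)-h\gamma,\qquad s\in\Sq .
\]
On each edge of a square of level $\ell$, this function is affine, with endpoint values in $h\Z[i]-h\gamma$. It therefore has no zero on any edge. Let $m_j(Q_j)$ be its winding number about $0$ along the positively oriented boundary of the square $Q_j$. For $T=T_Q(x)$ and $S=T_Q(y)$, we define
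\[
m(T,S)=\prod_{j=1}^nm_j(Q_j).
\]
This integer depends only on the signatures of $T$ and $S$.

\begin{lemma}\label{lem:winding}
For all $x\in A$ and $y\in B$,
\begin{equation}\label{eq:unity}
\sum_Qm\big(T_Q(x),T_Q(y)\big)=1,
\end{equation}
where the sum is over the cells of level $\ell$. Each term is $-1$, $0$ or $1$, and at most $4^n$ terms are nonzero. If the term of $Q$ is nonzero, and $s_k$ is the center of the cell of level $k\le\ell$ that contains $Q$, then
\begin{equation}\label{eq:aligned}
|\tau(x-y)-s_k|_\infty\le2/h_k\quad(0\le k\le\ell),\qquad|\pi_{s_\ell}(x-y)|\le Ch .
\end{equation}
For a given tube $S$ of $(B,Q)$, at most $C$ tubes $T$ of $(A,Q)$ have $m(T,S)\ne0$, and the same holds with the roles of $S$ and $T$ exchanged.
\end{lemma}

\begin{proof}
Let $z=x-y$ and $\tau=\tau(z)$. By \eqref{eq:round}, \eqref{eq:sep} and Lemma~\ref{lem:phase},
\[
|g_j(s)-z^\parallel(\tau_j-s)|<5h,\qquad|z^\parallel|\ge20w,\qquad|\tau_j|\le\tfrac12 .
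\]
On $\partial\Sq$ we have $|z^\parallel(\tau_j-s)|\ge10w>5h$. Along $\partial\Sq$, the function $g_j$ thus has the same winding number as $z^\parallel(\tau_j-s)$, which is $1$. The contributions of interior edges cancel, so $\sum_{Q_j}m_j(Q_j)=1$. Taking the product over $j$ gives \eqref{eq:unity}.

Along each edge of a square, the argument of $g_j$ changes by less than $\pi$. Hence $|m_j(Q_j)|\le1$. If $\operatorname{dist}(\tau_j,Q_j)>1/(4h)$, then $|z^\parallel(\tau_j-s)|>5h$ on all of $Q_j$, so $g_j$ has no zero there and $m_j(Q_j)=0$. This leaves at most four squares for each $j$. For a nonzero term, it also gives $|\tau-s_k|_\infty\le1/(4h)+\sqrt2/h_k\le2/h_k$. The second bound in \eqref{eq:aligned} follows from $\pi_sz=z^\parallel(\tau-s)$ and $|z|\le Cw$. The last assertion follows from that bound and Lemma~\ref{lem:few}.
\end{proof}

\subsection{Discarding damped tubes}\label{sec:prune}
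We keep only those tubes that pass close to $V_\psi$ at two places outside their box. Let $H=\sqrt p$. For a box $B$ of level $\ell$, consider the spheres in $\R^d$ of radii $\sqrt d\,w$ and $2\sqrt d\,w$ about the center of its cube. On each sphere, choose at most $C(1+h/H)^n$ points so that every point of the sphere is within $Hh$ of one of them. We call their images in $V_\psi$ the inner and outer \emph{proxy points} of $B$.

\begin{definition}
Let $Q$ have center $s$. A tube $T$ of $(B,Q)$ is \emph{admissible} if there are an inner proxy point $X_1$ and an outer proxy point $X_2$ such that
\begin{equation}\label{eq:admissible}
|\pi_sX_1-v_T|_\infty\le C_1Hh,\qquad|\pi_sX_2-v_T|_\infty\le C_1Hh .
\end{equation}
An admissible tube is \emph{active} if it has level $0$ or has an active child. The constant $C_1=C_1(d,L)$ is fixed in the next proof.
\end{definition}

\begin{lemma}\label{lem:survive}
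Let $(A,B)$ be an interacting pair of level $\ell$, and let $x\in A$ and $y\in B$ satisfy $\Im\rho(x-y)\le p$. If $m(T_Q(x),T_Q(y))\ne0$, then $T_{Q'}(x)$ and $T_{Q'}(y)$ are active for every cell $Q'\supseteq Q$.
\end{lemma}

\begin{proof}
By induction on the level, it suffices to show that these tubes are admissible. Let $Q'$ have level $k$ and center $s$, and write $z=x-y=a+ib$. Since $|a|\ge qw_k$, the segment from $\Re y$ to $\Re x$ crosses both spheres of the box of level $k$ that contains $y$. Let $\Re y+ta$ be one of the crossing points, so that $t|a|\le3\sqrt d\,w_k$. By Lemma~\ref{lem:chord} and \eqref{eq:mono}, the distance from its image in $V_\psi$ to $y+tz$ is at most
\[
2\sqrt{Lt\,a\cdot b}\le2\sqrt{Lt|a|p}\le CHh_k .
\]
Hence there is a proxy point $X$ on that sphere with $|X-y-tz|\le CHh_k$. By \eqref{eq:aligned},
\[
|\pi_s(tz)|_\infty\le t|z|\,|\tau(z)-s|_\infty\le Cw_k/h_k=Ch_k .
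\]
Together with \eqref{eq:round}, these bounds give $|\pi_sX-v_k(s;y)|_\infty\le C_1Hh_k$ for a suitable $C_1=C_1(d,L)$. The argument for $x$ is the same, since $\tau(-z)=\tau(z)$.
\end{proof}

\begin{lemma}\label{lem:count}
A box of level $\ell$ has at most $Cp^nw^n$ admissible tubes.
\end{lemma}

\begin{proof}
We count the pairs $(Q,v)$, with $v\in\frac h4\Z[i]^n$, for which \eqref{eq:admissible} holds with $v$ in place of $v_T$. By \eqref{eq:round} and Lemma~\ref{lem:few}, each such pair accounts for at most $C$ tubes.

Fix $X_1$ and $X_2$, and let $Z=X_1-X_2$. If \eqref{eq:admissible} holds for a cell with center $s$, then $|\pi_sZ|\le CHh$, and so
\[
w\le|Z|\le C(Hh+|Z^\parallel|).
\]
Thus either $h\le CH$ or $|Z^\parallel|\ge w/C$. In the second case $|s-\tau(Z)|\le CH/h$. Since there are only $h^{2n}$ cells, in both cases at most $C\min(h,H)^{2n}$ cells are possible. For each of them, there are at most $CH^{2n}$ values of $v$. Summing over $X_1$ and $X_2$, we obtain at most
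\[
C(1+h/H)^{2n}\min(h,H)^{2n}H^{2n}\le Ch^{2n}H^{2n}=Cw^np^n
\]
pairs.
\end{proof}

\section{Expansions and translation operators}\label{sec:expansions}

\subsection{Multipole and local expansions}
Let $T$ be an active tube whose cell $Q$ has center $s$. We give it two expansion centers $c_T^+,c_T^-\in T$. At level $0$, the center $c_T^\pm$ minimizes $\pm\Im\omega_s$ over $T$. At higher levels, it minimizes $\pm\Im\omega_s$ over the centers $c_{T'}^\pm$ of the active children of $T$. This choice serves only to keep the matrix entries bounded. We define
\[
\Phi^\pm_{T,\alpha}(x)=e^{i\omega_s(\zeta)}(E_Q\zeta)^\alpha,\qquad\zeta=\pm(x-c_T^\pm).
\]
A \emph{local expansion} on $T$ is a linear combination of the functions $\Phi^+_{T,\alpha}$. The \emph{multipole coefficients} of a unit source at $y\in T$ are the numbers $\Phi^-_{T,\alpha}(y)$. In both cases, we keep the $p^d$ indices $\alpha\in\{0,\dots,p-1\}^d$.

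The plane wave $\Phi^\pm_{T,0}$ may vary by an exponentially large factor within a tube. For this reason, all the estimates below are weighted by its value at the point under consideration. By \eqref{eq:small},
\begin{equation}\label{eq:basis}
|\Phi^\pm_{T,\alpha}(x)|\le|\Phi^\pm_{T,0}(x)|,\qquad x\in T.
\end{equation}

\subsection{Translation operators}
Let $T'$ be an active child of the active tube $T$, and let its cell $Q'$ have center $s'$. Put $\zeta_0=\pm(c^\pm_{T'}-c^\pm_T)$. Then $\Phi^\pm_{T,\alpha}=\sum_\beta R^\pm_{\beta\alpha}\Phi^\pm_{T',\beta}$, where
\begin{equation}\label{eq:shift}
\sum_\beta R^\pm_{\beta\alpha}\xi^\beta=e^{i\omega_s(\zeta_0)}\,e^{i(\omega_s-\omega_{s'})(E_{Q'}^{-1}\xi)}\,\big(E_Q\zeta_0+E_QE_{Q'}^{-1}\xi\big)^\alpha .
\end{equation}
The local-to-local (L2L) matrix is the $p^d\times p^d$ section of $R^+$. The multipole-to-multipole (M2M) matrix is the transpose of the same section of $R^-$. By the choice of centers, $|e^{i\omega_s(\zeta_0)}|\le1$. It then follows from \eqref{eq:small} and Lemmas~\ref{lem:nest} and~\ref{lem:series}(i) that all entries are bounded by $C$.

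The next theorem treats truncation and rounding together.

\begin{theorem}[M2M and L2L]\label{thm:shift}
Let $T_0,\dots,T_\ell$ be active tubes of levels $0,\dots,\ell$, each a child of the next, and let $x\in T_0$. Let $(\hat\Phi^\pm_\alpha(x))_\alpha$ be the product of the row vector $(\Phi^\pm_{T_0,\beta}(x))_\beta$ with the $\ell$ successive sections of $R^\pm$, where every entry of every factor may carry a relative error of at most $\delta$. Set $\varepsilon_0=(4/5)^p+\delta$. There is a constant $C$ such that, if $C(\ell+1)\varepsilon_0\le1$, then
\[
|\hat\Phi^\pm_\alpha(x)-\Phi^\pm_{T_\ell,\alpha}(x)|\le C(\ell+1)\varepsilon_0\,|\Phi^\pm_{T_\ell,0}(x)| .
\]
\end{theorem}

\begin{proof}
We omit the superscript $\pm$. Let $Q^k$ be the cell of $T_k$, let $s_k$ be its center, and let $\xi_k=\pm E_{Q^k}(\,\cdot\,-c_{T_k})$. Let $\mathcal X_k$ be the space of functions $U=\Phi_{T_k,0}\,f(\xi_k)$ with $\|f\|_1<\infty$, equipped with the norm $|\Phi_{T_k,0}(x)|\,\|f\|_1$.

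Take $k<j$ and $U=\Phi_{T_j,0}\,f(\xi_j)\in\mathcal X_j$. We have $\xi_j=\xi^0+K\xi_k$, where $|\xi^0|_\infty\le1/16$ by \eqref{eq:small}, and the absolute row sums of $K$ are at most $3/4$ by Lemma~\ref{lem:nest}. The quotient $\Phi_{T_j,0}/\Phi_{T_k,0}$ is a constant multiple of $e^{ig\cdot\xi_k}$, where $g\cdot\xi=(\omega_{s_j}-\omega_{s_k})(E_{Q^k}^{-1}\xi)$. The same lemma gives $|g|\le C$. Thus $U=\Phi_{T_k,0}\,\tilde f(\xi_k)$, where
\[
\Phi_{T_k,0}(x)\,\tilde f(\xi)=\Phi_{T_j,0}(x)\,e^{ig\cdot(\xi-\xi_k(x))}f(\xi^0+K\xi).
\]
Since $|\xi_k(x)|_\infty\le\frac1{16}$ and $\frac1{16}+\frac54\cdot\frac34=1$, Lemma~\ref{lem:series}(i) gives
\begin{equation}\label{eq:gain}
|\Phi_{T_k,0}(x)|\,\|\tilde f\|_{5/4}\le C\,|\Phi_{T_j,0}(x)|\,\|f\|_1 ,
\end{equation}
with $C$ independent of $j-k$.

A product of consecutive exact re-expansions is again an exact re-expansion. By \eqref{eq:gain}, every such product has norm at most $C$. Evaluation at $x$ has norm at most $1$ on $\mathcal X_0$. By \eqref{eq:gain} and Lemma~\ref{lem:series}(ii), truncating the output of one re-expansion changes that operator by at most $C(4/5)^p$. Each $\mathcal X_k$ is an $\ell^1$ space with a scalar weight, so operator norms are weighted maximal column sums. Relative errors of size $\delta$ in the entries therefore change each operator by at most $C\delta$. We now apply Lemma~\ref{lem:product} to these $\ell+1$ operators and to the function $\Phi_{T_\ell,\alpha}$, whose norm is $|\Phi_{T_\ell,0}(x)|$.
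\end{proof}

Next, let $(A,B)$ be an interacting pair and let $Q$ be a cell of the same level, with center $s$. Let $T$ and $S$ be active tubes of $(A,Q)$ and $(B,Q)$ with $m(T,S)\ne0$. Put $z_0=c_T^+-c_S^-$, and define $f$ and the multipole-to-local (M2L) matrix $F$ by
\begin{equation}\label{eq:m2l}
f(E_Q\zeta)=G(z_0+\zeta)\,e^{-i\omega_s(\zeta)},\qquad(\cI f)(\xi+\xi')=\sum_{\alpha,\beta}F_{\alpha\beta}\,\xi^\alpha\xi'^\beta .
\end{equation}
This $p^d\times p^d$ matrix is determined by $p^d$ values of $G$.

\begin{theorem}[M2L]\label{thm:m2l}
For all $x\in T$ and $y\in S$, with $z=x-y$,
\begin{align}
|\Phi^+_{T,0}(x)\,\Phi^-_{S,0}(y)|\sum_{\alpha,\beta}|F_{\alpha\beta}|&\le CM(z),\label{eq:nocancel}\\
\Big|G(z)-\sum_{\alpha,\beta}F_{\alpha\beta}\,\Phi^+_{T,\alpha}(x)\,\Phi^-_{S,\beta}(y)\Big|&\le C2^{-p}M(z).\label{eq:m2lerror}
\end{align}
\end{theorem}

\begin{proof}
Let $\Theta=\Phi^+_{T,0}(x)\Phi^-_{S,0}(y)=e^{i\omega_s(z-z_0)}$. Let $\|\zeta\|_Q\le8$ and $z^*=z_0+\zeta$. By \eqref{eq:small}, $\|z^*-z\|_Q\le9$. Hence \eqref{eq:sep} shows that $z$ and $z^*$ lie in $\cC_\nu$, that both have length at least $40w$, and that $|\cA(z^*)|\le M(z)$. By \eqref{eq:aligned}, both $\pi_sz$ and $\pi_sz^*$ are $\cO(h)$. Since $h^2=w$, the bound \eqref{eq:phase} gives $|\rho-\omega_s|\le C$ at both points. Therefore
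\[
|\Theta f(E_Q\zeta)|=|\cA(z^*)|\,\big|e^{i(\rho(z^*)-\omega_s(z^*))}\big|\,\big|e^{i\omega_s(z)}\big|\le CM(z)\,\big|e^{i\rho(z)}\big|\le CM(z).
\]
We apply Lemma~\ref{lem:series}(iii) to $\Theta f$. Since $\sum|F_{\alpha\beta}|=\|\cI f\|_2$, we obtain \eqref{eq:nocancel}. The difference in \eqref{eq:m2lerror} equals $\Theta\cdot(f-\cI f)(E_Q(z-z_0))$, and $\|z-z_0\|_Q\le1/8$. This gives \eqref{eq:m2lerror}.
\end{proof}

Taking $x=c_T^+$ and $y=c_S^-$ in \eqref{eq:nocancel} shows that the entries of $F$ are bounded by $CM(z_0)$.

\section{Details of the multi-level algorithm}\label{sec:algorithm}

\subsection{The near field}
Points in neighboring boxes of level $0$ are a bounded number of wavelengths apart. We treat them by a standard polynomial FMM, which we describe for completeness.

We use the following result of Callahan and Kosaraju \cite{CK}. Given $m$ distinct points in a Euclidean space, form a binary tree by repeatedly bisecting the longest side of the bounding rectangle, until single points remain. For any $\theta>0$, there are $\cO(m)$ pairs of nodes $(T,S)$ such that every ordered pair of distinct points lies in exactly one product $T\times S$, and such that $T$ and $S$ have diameters at most $\theta\operatorname{dist}(T,S)$. The tree and the pairs can be found in $\cO(m\log m)$ operations. The constants depend on $\theta$ and the dimension.

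\begin{lemma}\label{lem:near}
The terms of \eqref{eq:sum} that come from neighbors of level $0$ can be computed with $\cO(N)$ matrix-vector products of size at most $p^d\times p^d$. Suppose that the matrix entries carry relative errors of at most $\delta$, and that $C\delta\log(2D/D_0)\le1$. Then each kernel value $G(z)$ is reproduced with an error of at most $C\big(2^{-p}+\delta\log(2D/D_0)\big)M(z)$.
\end{lemma}

\begin{proof}
For each ordered pair of neighbors $(A,B)$, we apply the result above to $A\cup B\subset\R^{2d}$. We set the densities outside $B$ to zero and keep the potentials on $A$. Each point takes part in $\cO(1)$ such problems. The longest side of a bounding rectangle is halved within $2d$ generations, so each tree has depth $\cO(\log(2D/D_0))$.

For a node $T$, let $c_T$ be the center of its bounding rectangle. Let $\Delta_T$ be the diagonal matrix whose $j$th entry is half the sum of the two side lengths in the $j$th complex coordinate. We represent local expansions as polynomials in $\xi$, of degree less than $p$ in each variable, where $x=c_T+\Delta_T\xi$. For a child $T'$, the rectangles are nested. Hence $c_{T'}+\Delta_{T'}\xi=c_T+\Delta_T(\xi^0+K\xi)$, with $K$ diagonal and $|\xi_j^0|+|K_{jj}|\le1$; both numbers are taken to be zero if the $j$th entry of $\Delta_T$ vanishes. This substitution is the L2L operator. It is exact, and it does not increase $\|\cdot\|_1$, by Lemma~\ref{lem:series}(i). At a leaf we evaluate at $\xi=0$. The upward pass uses the transposes of these maps.

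For a pair $(T,S)$, let $b$ be the largest entry of $\Delta_T$ and $\Delta_S$. If $b=0$, we use the kernel value itself. Otherwise, let $f(\xi)=G(c_T-c_S+b\xi)$, and take the coefficients of $(\cI f)(b^{-1}\Delta_T\xi-b^{-1}\Delta_S\xi')$ as the M2L matrix. Let $z\in T-S$. If $\theta=\theta(d,L)$ is small, then $c_T-c_S+b\xi$ is within $\eta|z|$ of $z$ whenever $|\xi|_\infty\le8$. Since $|z|\le C$, \eqref{eq:ball} gives $|f|\le CM(z)$ there. By Lemma~\ref{lem:series}(iii), the absolute sum of the matrix entries is at most $CM(z)$, and the interpolation error is at most $C2^{-p}M(z)$. Lemma~\ref{lem:product}, with $\Gamma=1$, bounds the effect of the perturbed entries.
\end{proof}

\subsection{Full algorithm}\label{sec:full}
The precomputation finds the active tubes, the integers $m(T,S)$, and all matrices. Given the densities, we carry out steps (1)--(5) for each $\nu\in\mathcal D$, followed by step (6).
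\begin{enumerate}
\item For each active tube $S$ of level $0$, form the multipole coefficients $\sum_{x_k\in S}\Phi^-_{S,\beta}(x_k)\sigma_k$.
\item Going up the levels, form the multipole coefficients of each active tube by applying the M2M matrices to those of its active children and summing.
\item For each interacting pair $(A,B)$ assigned to $\nu$, consider the active tubes $T$ of $A$ and $S$ of $B$ with a common cell and $m(T,S)\ne0$. Apply $m(T,S)F$ to the multipole coefficients of $S$, and add the result to the local expansion on $T$.
\item Going down the levels, apply the L2L matrices to the local expansion on each active tube, and add the results to the local expansions on its active children.
\item For each active tube of level $0$, evaluate its local expansion at its points.
\item Sum the results over $\nu$, and add the near field from Lemma~\ref{lem:near}.
\end{enumerate}

\subsection{Error and cost}

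\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove (a) and (c) together. Every quantity in the algorithm is a sum of at most $CNp^d$ products of a stored entry with an earlier quantity. With pairwise summation, the computed values are the exact result of the algorithm for entries that carry relative errors of at most
\[
\delta=C\,\mathrm u\log(2Np);
\]
see \cite[Chapters 3 and 4]{Higham}. In exact arithmetic $\delta=0$. Let $\varepsilon_0=(4/5)^p+\delta$, and let $J=2\log(3+D)$, which bounds the number of levels.

Let $(x,y)=(x_j,x_k)$ belong to an interacting pair $(A,B)$ of level $\ell$, and put $z=x-y$. A path from $\sigma_k$ to $\hat u_j$ goes up through tubes that contain $y$, crosses one M2L matrix, and goes down through tubes that contain $x$. The crossing must take place between $B$ and $A$, and the tubes on the path are determined by the cell $Q$ at the crossing. Hence
\[
\hat G_{jk}=\sum_Qm\big(T_Q(x),T_Q(y)\big)\,\hat G_Q .
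\]
Here $\hat G_Q=0$ if some tube on the path is not active. Otherwise
\[
\hat G_Q=\sum_{\alpha,\beta}\hat F_{\alpha\beta}\,\hat\Phi^+_\alpha(x)\,\hat\Phi^-_\beta(y),\qquad|\hat F_{\alpha\beta}-F_{\alpha\beta}|\le\delta|F_{\alpha\beta}| .
\]
Consider a cell whose multiplicity $m$ is nonzero. If all tubes on its path are active, then Theorems~\ref{thm:shift} and~\ref{thm:m2l} and \eqref{eq:basis} give $|\hat G_Q-G(z)|\le CJ\varepsilon_0M(z)$, provided that $CJ\varepsilon_0\le1$. If some tube is not active, then Lemma~\ref{lem:survive} shows that $\Im\rho(z)>p$, and so $|\hat G_Q-G(z)|=|G(z)|\le e^{-p}M(z)$. By Lemma~\ref{lem:winding}, the multiplicities sum to $1$ and their absolute values sum to at most $4^n$. It follows that
\[
|\hat G_{jk}-G(z)|\le CJ\varepsilon_0M(z).
\]
The remaining pairs receive nothing from steps (1)--(5), and Lemma~\ref{lem:near} applies to them. For all pairs, the error is therefore at most
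\[
C\Big(J(4/5)^p+\big(J+\log(2D/D_0)\big)\,\delta\Big)M(z).
\]
A packing argument gives $N\le(1+2D/D_0)^d$. With the stated choices of $p$ and $\mathrm u$, the smallness conditions used above hold, and the last expression is at most $\epsilon M(z)$.

For (b), each active tube has $\cO(1)$ parents. Each box belongs to $\cO(1)$ interacting pairs, so by Lemma~\ref{lem:winding} each tube has $\cO(1)$ M2L partners. A translation costs $\cO(p^{2d})$ operations. We charge each M2M and L2L translation to the child. By Lemma~\ref{lem:count}, the cost for a box is then $\cO(p^{2d}p^nw^n)=\cO(p^{3d-1}w^{d-1})$, and the sum over all boxes is $\cO(p^{3d-1}W)$. Steps (1), (5) and (6) cost $\cO(p^{2d}N)$.

The precomputation proceeds upward and never lists the points of a tube above level $0$. The candidates at each level are the parents of the active tubes below, and each signature is found from that of a child in $\cO(1)$ operations. Duplicates are merged by sorting. The proof of Lemma~\ref{lem:count} lists the admissible pairs $(Q,v)$ of a box in $\cO(p^nw^n)$ operations, and the candidates are looked up in this list. By \eqref{eq:round} and \eqref{eq:aligned}, the M2L partners $T$ of $S$ satisfy $|v_T-v_S|\le Ch$, so they are found with $\cO(1)$ look-ups. The columns in \eqref{eq:shift} are generated by repeated multiplication by affine functions, at a cost of $\cO(p^d)$ each. In \eqref{eq:m2l}, the coefficients of $\cI f$ are given by a discrete Fourier transform, and $F_{\alpha\beta}=\binom{\alpha+\beta}{\alpha}(\cI f)_{\alpha+\beta}$. The near-field matrices are formed in the same way. Each matrix thus costs $\cO(p^{2d})$ operations.
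\end{proof}

\begin{remark}
All interactions between a box of width $w\ge1/\kappa$ and the points outside its neighbors pass through the active tubes of that box. The corresponding blocks of the kernel matrix can therefore be approximated, to the accuracy \eqref{eq:error}, with rank $\cO(p^{2d-1}(\kappa w)^{d-1})$. These are the blocks that kernel-independent methods compress.
\end{remark}

\section{Catastrophic cancellation in diagonal forms}\label{sec:cancel}

A diagonal form evaluates the interaction between two boxes as a finite sum of plane waves,
\begin{equation}\label{eq:pw}
F(x-y)=\sum_kc_k\,e^{i\xi_k\cdot(x-y)} .
\end{equation}
We allow any number of terms, any weights $c_k\in\C$ and any wave vectors $\xi_k\in\C^d$. This includes Rokhlin's expansions and expansions in evanescent waves. In real coordinates, some Helmholtz solutions are known to require large coefficients when only propagating waves are used, and evanescent waves remove that instability \cite{PHM}. In complex coordinates they do not suffice.

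Let $d\in\{2,3\}$, and let $G$ be the Helmholtz Green's function with wavenumber $\kappa>0$. Let $0<w\le R$, and let $\psi_1$ be continuous and nondecreasing on $[-w/2,w/2]$. We take the sources and targets to be
\[
Y=\{(t+i\psi_1(t))\,\be_1:|t|\le w/2\},\qquad X=Y+R\,\be_2,
\]
where $\be_1$ and $\be_2$ are Cartesian unit vectors. This configuration occurs for parallel interfaces in two dimensions. In three dimensions, it occurs for two patches of a flat interface that lie along the edge of the absorbing layer. We ask only for the very low accuracy
\begin{equation}\label{eq:quarter}
|F(x-y)-G(x-y)|\le\tfrac14|G(R\be_2)|,\qquad x\in X,\ y\in Y,
\end{equation}
and we measure the cancellation by
\[
\cM=\frac1{|G(R\be_2)|}\,\sup_{x\in X,\,y\in Y}\sum_k\big|c_ke^{i\xi_k\cdot(x-y)}\big| .
\]
Relative errors of size $\mathrm u$ in the weights can change $F$ by $\mathrm u\,\cM\,|G(R\be_2)|$. Moving the expansion centers or rescaling the far-field signatures does not change $\cM$.

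\begin{theorem}\label{thm:nogo}
Suppose that the expansion \eqref{eq:pw} satisfies \eqref{eq:quarter}.
\begin{enumerate}
\item[(a)] If $\psi_1=0$ on $[-w/2,0]$ and $\psi_1(w/2)=\beta\in(0,w]$, then $2+\cM\ge\exp(c\,\kappa\beta w/R)$, where $c>0$ is an absolute constant.
\item[(b)] If $\psi_1$ is not affine, then $2+\cM\ge\exp(c\sqrt\kappa)$, where $c>0$ depends only on $\psi_1$, $w$ and $R$.
\end{enumerate}
\end{theorem}

We use the following standard inequality of Bernstein type.

\begin{lemma}\label{lem:bernstein}
Let $f$ be entire. Suppose that $|f|\le\cM$ on a closed disc of radius $b$, and that $|f|\le2$ on one of its diameters. Then $|f'|\le11\,b^{-1}\log(2+\cM)$ at the center.
\end{lemma}

\begin{proof}
We may take the unit disc and its real diameter. In either half disc, the harmonic measure of the arc at $\zeta$ is $\frac2\pi\big|\arg\frac{1+\zeta}{1-\zeta}\big|\le2|\zeta|$. Since $\log|f|$ is subharmonic, $|f(\zeta)|\le2(2+\cM)^{2|\zeta|}$. Thus $|f|\le2e$ on the circle of radius $1/(2\log(2+\cM))<1$, and Cauchy's estimate gives the result.
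\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Let $\Delta\subset\C$ be the set of differences of two points of the curve $t+i\psi_1(t)$. It is symmetric about $0$. Set
\[
f(\zeta)=\frac{F(\zeta\be_1+R\be_2)}{G(R\be_2)},\qquad g(\zeta)=\frac{G(\zeta\be_1+R\be_2)}{G(R\be_2)} .
\]
The modulus of each term of $f$ is a convex function of $\zeta$. Hence $|f|\le\cM$ on the convex hull of $\Delta$. For $\zeta\in\Delta$ with $|\zeta|\le R/2$, put $\rho=\sqrt{R^2+\zeta^2}$. Then $\Im\rho\ge0$, $|\rho|\ge\sqrt3R/2$, and
\begin{equation}\label{eq:asymp}
g(\zeta)=e^{i\kappa(\rho-R)}(R/\rho)^{(d-1)/2}\big(1+\cO((\kappa R)^{-1})\big),
\end{equation}
with an absolute implied constant when $\kappa R\ge1$. For large $\kappa R$, we therefore have $|g|\le3/2$ and $|f|\le2$ at these points.

(a) By decreasing $c$, we may assume that $\kappa\beta w/R$ exceeds a large absolute constant. The same is then true of $\kappa w^2/R$ and $\kappa R$. The set $\Delta$ contains $[-w/2,w/2]$ and $\pm(w/2+i\beta)$. Its convex hull thus contains the rhombus with vertices $\pm w/2$ and $\pm i\beta/2$. This rhombus contains the disc of radius $\beta/8$ about each $t\in[0,w/4]$. By Lemma~\ref{lem:bernstein},
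\[
|f'(t)|\le88\,\beta^{-1}\log(2+\cM),\qquad0\le t\le w/4 .
\]
On $[w/8,w/4]$, the phase $\kappa\sqrt{R^2+t^2}$ has derivative at least $\kappa w/(9R)$. This interval therefore contains points $t_1<t_2$, with $t_2-t_1\le9\pi R/(\kappa w)$, at which the phases differ by $\pi$. There $R/\rho\ge0.97$, so \eqref{eq:asymp} gives $|g(t_1)-g(t_2)|\ge3/2$. By \eqref{eq:quarter},
\[
1\le|f(t_1)-f(t_2)|\le\frac{792\pi R}{\kappa\beta w}\log(2+\cM).
\]

(b) Here we may assume that $\kappa$ is large. The graph of $\psi_1$ has two chords with different slopes. The convex hull of $\Delta$ therefore contains a disc about $0$. Choose $\mu>0$ strictly between the two slopes. The function $\psi_1(t)-\mu t$ has a positive increment over one interval and a negative increment over another. For every sufficiently small $t>0$, divide these intervals into steps of length $t$, with a remainder shorter than $t$. By continuity, one step has a positive increment and another has a negative increment. By the intermediate value theorem, some interval of length $t$ has increment zero, so $t(1+i\mu)\in\Delta$. Hence $\Delta$ contains a segment $\{te^{i\phi}:|t|\le t_0\}$, where $\phi=\arctan\mu$. By Lemma~\ref{lem:bernstein}, $|f'|\le C'\log(2+\cM)$ on a fixed smaller segment about $0$, where $C'$ does not depend on $\kappa$ or $F$.

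Let $\zeta_\kappa=\sqrt{2\pi R/\kappa}\,e^{i\phi}$. By \eqref{eq:asymp}, $g(\zeta_\kappa)\to\exp(i\pi e^{2i\phi})$ as $\kappa\to\infty$. If $\sin2\phi\ge1/2$, this limit has modulus at most $e^{-\pi/2}<1/4$. Otherwise, it has negative real part. Since $g(0)=1$, in both cases $|g(\zeta_\kappa)-g(0)|\ge3/4$ for large $\kappa$. By \eqref{eq:quarter},
\[
\tfrac14\le|f(\zeta_\kappa)-f(0)|\le C'\sqrt{2\pi R/\kappa}\,\log(2+\cM).\qedhere
\]
\end{proof}

\begin{remark}
In (a), the layer damps a wave traveling along the interface by the factor $e^{-\kappa\beta}$. When $R$ is comparable to $w$, a diagonal form thus loses a fixed fraction of the digits that the layer absorbs, up to an additive constant. The hypothesis of (b) cannot be weakened. If $\psi_1$ is affine, then $\Delta$ is a segment, and a Fourier series along it gives an expansion with $\cM$ polynomial in $\kappa$. The theorem does not apply to the expansions of Section~\ref{sec:expansions}, because each of their plane waves is used only on a tube.
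\end{remark}

\section{Discussion and Conclusion}

Under Assumption~\ref{ass}, complex scaling changes the cost of high-frequency summation by at most logarithmic factors, and the sum can be computed without catastrophic cancellation. This achieves the translation cost sought in \cite{GGHRW}, up to such factors, with a method that uses only point values of the kernel. Theorem~\ref{thm:nogo} shows that, in general, plane-wave expansions valid on whole boxes cannot do the same stably.

Our results are asymptotic, and we have not implemented the algorithm. The separation parameter $q$, the number of reference directions and the powers of $p$ were chosen to keep the proofs short, and they are likely to be far from optimal. A practical version would probably compress the expansion on each tube numerically. Our floating-point analysis covers the application of the operator and assumes that the matrices have been precomputed accurately. The sharp dependence on $L$ remains open, as does the construction of high-frequency direct solvers for complex-scaled integral equations.

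\end{document}
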